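# Essential Efficient Solutions in Generic Families of Smooth Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many parameters a family of vector optimization problems needs before it loses essential efficient solutions in a way that no small smooth perturbation can repair. The problems have $m\ge2$ smooth objectives on a fixed compact manifold with corners of dimension $n\ge1$. In a generic $k$-parameter family, all efficient solutions are essential at every parameter if and only if $k<\alpha_1$. Here $\alpha_1=1$ for $m\le n+1$. For $m\ge n+2$, it is $m-n$ if the feasible set has a vertex and $m-n+1$ otherwise. Generically, at least one essential solution exists at every parameter if and only if $k<m+(m-1)\sigma$, where $\sigma$ is the least sum of the face dimensions of two distinct feasible points. In this range, any $k+1$ prescribed positive weights in general position generically suffice to find one. We also obtain sharp bounds for the dimensions of the exceptional parameter sets.

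**Keywords** Vector optimization · Essential solutions · Additive weight solutions · Generic families · Transversality

## 1 Introduction

A solution of an optimization problem is essential if all nearby problems have solutions close to it. Baire category arguments show that this kind of stability is typical; see Kenderov [1] for scalar problems and Yu [2] for weakly efficient solutions. Efficient solutions are harder to treat, because the efficient solution mapping is not upper semicontinuous. Xiang and Yin [3] used additive weight solutions to prove that most continuous problems on a compact metric space have an essential efficient solution. They also characterized such solutions through the fibers of the objective function. Related results on essential sets and semicontinuity are given in [4, 5].

These genericity results concern one problem at a time. When the data depend on parameters, exceptional problems may be unavoidable. With a single objective, one parameter is enough: when two local minima exchange their order, the family crosses the Maxwell set [6], and at that moment no solution is essential. The results of [3] therefore suggest two questions. How many parameters are needed to force one inessential efficient solution? How many are needed to force a problem with no essential efficient solution at all?

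Transversality methods in vector optimization go back to Smale [7], de Melo [8] and Wan [9], who described the critical and locally efficient sets of a generic smooth mapping; see the survey [10]. They have more recently been applied to strongly convex problems [11, 12]. Klemenc and Scagliotti [13] show that, for a given problem, almost every weight determines at most one objective value, although the solution need not be unique. To our knowledge, the two questions above have not been considered. They are not local, since an efficient solution is inessential only when other parts of the feasible set, possibly several together, dominate one of its neighborhoods.

In this paper we answer both questions for smooth objectives on a compact manifold with corners, without convexity assumptions. First, we bound the set of parameters at which several prescribed weights all have nonunique solutions, and deduce the existence of essential solutions. Next, we prove a multiplier rule for inessential solutions and combine it with Rado's theorem on independent representatives. This bounds the set of parameters at which inessential solutions occur over a given number of efficient values. Finally, we construct open sets of families on which the bounds cannot be improved.

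## 2 Generic Stability in Families

We assume throughout that $m\ge2$ and $n\ge1$. Smooth means $C^\infty$, inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. For $0\le b\le n$, put
$$K_b=R^b\times R^{n-b}_+,\qquad L_b=R^b\times\{0\}.$$

The feasible set $X\subset R^\nu$ is a nonempty compact $n$-dimensional manifold with corners. Thus each $x\in X$ has a *chart*: a smooth embedding $\varphi$ of an open set $O\subset R^n$ into $R^\nu$ such that, for some $b$, the set $\varphi(O\cap K_b)$ is open in $X$ and $x\in\varphi(O\cap L_b)$. The *face dimension* $b=b(x)$ depends only on $x$, and $x$ is a *vertex* if $b(x)=0$. Compact sets given by smooth constraints that satisfy the linear independence constraint qualification are manifolds with corners.

We fix countably many charts, among them one for each point of $X$, and compute derivatives in these charts.

Let $C_m(X)$ be the space of continuous mappings $X\to R^m$ with the uniform norm. For $f\in C_m(X)$, consider
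$$\text{(VP)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X.$$

**Definition 2.1** (see [3])

(i) A point $x$ is *efficient*, written $x\in S(f)$, if $y\in X$ and $f(y)\le f(x)$ imply $f(y)=f(x)$.

(ii) For a weight $w>0$, the set $T(f,w)\subset S(f)$ of *additive weight solutions* consists of the minimizers of $w\cdot f$ on $X$.

(iii) A point $x\in S(f)$ is *essential* if each neighborhood of $x$ meets $S(g)$ for all $g\in C_m(X)$ sufficiently close to $f$. Otherwise $x$ is *inessential*, and we call $f(x)$ an *unstable value*.

The mapping $S$ is lower semicontinuous at $f$ when all efficient solutions are essential. It is almost lower semicontinuous at $f$ when at least one is.

For $k\ge0$, let $\mathcal F_k=C^\infty(R^k\times R^\nu,R^m)$, with the topology of uniform convergence of all derivatives on compact sets. This is a Fréchet space. Each $F\in\mathcal F_k$ defines a family of objectives $F_p=F(p,\cdot)|_X$.

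Weights $w^1,\dots,w^N>0$ are *in general position* if any $m$ or fewer of them are linearly independent. An example is $w^e=(1,e,\dots,e^{m-1})$, $e=1,\dots,N$.

**Definition 2.2** For $F\in\mathcal F_k$, $j\ge1$, and given weights $w^1,\dots,w^N$, let
$$\begin{aligned}
P_j(F)&=\{p: F_p\text{ has at least }j\text{ unstable values}\},\\
P_*(F)&=\{p: F_p\text{ has no essential efficient solution}\},\\
P_T(F)&=\{p:\text{none of }T(F_p,w^1),\dots,T(F_p,w^N)\text{ is a singleton}\}.
\end{aligned}$$

For these sets, $\dim$ denotes Hausdorff dimension, with $\dim\emptyset=-\infty$. A negative upper bound therefore means that the set is empty.

Let $\kappa$ be the number of vertices of $X$, and define
$$\sigma=\min\{b(x)+b(y):x,y\in X,\ x\ne y\},\qquad \beta=m+(m-1)\sigma,$$
$$\alpha_j=\begin{cases}j,& m\le n+1,\\ j(m-n+1)-\min\{j,\kappa\},& m\ge n+2.\end{cases}$$
We shall show that the sharp codimension bounds for the three sets are $\alpha_j$, $\beta$ and $\min\{N,\beta\}$, respectively.

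The first lemma is a reformulation of [3, Theorem 3.2]. We include a short proof.

**Lemma 2.1** *Let $f\in C_m(X)$. A point $x\in S(f)$ is inessential if and only if it has an open neighborhood $U$ such that*
$$f(U)\subset f(X\setminus U)+R^m_+. \tag{1}$$
*In particular, if $T(f,w)=\{x\}$ for some $w>0$, then $x$ is essential.*

*Proof* Suppose that (1) holds. Take a smooth $\chi\ge0$ that is positive at $x$ and vanishes on $X\setminus U$. For $\varepsilon>0$, the mapping $f+\varepsilon\chi\mathbf 1$ has no efficient solution in $\{\chi>0\}$. Hence $x$ is inessential.

Suppose that (1) fails for every open neighborhood $U$ of $x$. Given $U$, there is $x'\in U$ with $\max_i(f_i(y)-f_i(x'))>0$ for all $y\in X\setminus U$. By compactness, the same holds for all $g$ near $f$. A minimizer of $\sum_i g_i$ on $\{y:g(y)\le g(x')\}$ then belongs to $S(g)\cap U$. Hence $x$ is essential.

The last assertion follows because (1) gives a point $y\neq x$ with $f(y)\le f(x)$. □

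The proof also shows that smooth perturbations define the same essential solutions as continuous ones.

**Definition 2.3** A *pattern* consists of charts $\varphi_1,\dots,\varphi_l$, with face dimensions $b_1,\dots,b_l$, and a semialgebraic set $Z\subset(R^m\times R^{m\times n})^l$. Its *cost* is
$$\operatorname{codim}Z-(b_1+\dots+b_l).$$
A smooth $f$ *exhibits* the pattern at distinct points $\varphi_i(s_i)$, $s_i\in L_{b_i}$, if
$$\big((f\circ\varphi_i)(s_i),\,D(f\circ\varphi_i)(s_i)\big)_{i=1}^l\in Z.$$

**Remark 2.1**

(i) If $f$ exhibits several patterns at disjoint sets of points, then it exhibits their product, and the costs add.

(ii) Consider a semialgebraic family of sets of codimension at least $c$, indexed by a set of dimension $e$. Its union is semialgebraic and has codimension at least $c-e$; see [14, Chap. 2]. We use this to eliminate multipliers and other auxiliary variables.

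The next lemma is a form of the standard multijet transversality theorem [15, Chap. II].

**Lemma 2.2** *Given countably many patterns, there is a dense $G_\delta$ subset $Q$ of $\mathcal F_k$ with the following property. If $F\in Q$ and one of the patterns has cost $c$, then the set of $p$ at which $F_p$ exhibits it has dimension at most $k-c$.*

*Proof* A semialgebraic set is a finite union of smooth submanifolds. By Baire's theorem, it suffices to treat one pattern for which $Z$ is a submanifold.

Let $\Omega$ be the manifold of tuples $(p,s_1,\dots,s_l)$, $s_i\in L_{b_i}$, for which the points $\varphi_i(s_i)$ are defined and distinct. Its dimension is $k+\sum b_i$. Let $J_F$ assign to such a tuple the values and derivatives of $F_p$ listed in Definition 2.3.

Polynomial mappings $q:R^\nu\to R^m$ of degree at most $2l-1$ interpolate arbitrary values and first derivatives at $l$ distinct points. Hence $(q,\zeta)\mapsto J_{F+q}(\zeta)$ is a submersion. By the parametric transversality theorem, $J_{F+q}$ is transverse to $Z$ for almost every $q$. So the set of $F$ with $J_F$ transverse to $Z$ is dense.

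This set is also a $G_\delta$. Indeed, $\Omega$ and $Z$ are countable unions of compact sets, and transversality at those points of a compact subset of $\Omega$ that are mapped into a compact subset of $Z$ is an open condition.

For such $F$, the set $J_F^{-1}(Z)$ is empty or a manifold of dimension $k-c$. Projecting it to $R^k$ completes the proof. □

We begin with additive weight solutions.

**Theorem 2.1** *Let $w^1,\dots,w^N>0$ be in general position. There is a dense $G_\delta$ subset $Q$ of $\mathcal F_k$ such that*
$$\dim P_T(F)\le k-\min\{N,\beta\},\qquad\forall F\in Q.$$

*Proof* Suppose that $f$ is smooth and no $T(f,w^e)$ is a singleton. Choose distinct $x_e,y_e\in T(f,w^e)$ for each $e$, and regard $e$ as an edge joining them. Different edges may share endpoints. Let $z_x$ and $A_x$ be the value and derivative of $f$ at a chosen point $x$. They satisfy the linear equations
$$\lambda_e(z):=w^e\cdot(z_{x_e}-z_{y_e})=0, \tag{2}$$
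$$w^e\cdot A_xu=0,\qquad u\in L_{b(x)},\quad x\in\{x_e,y_e\}. \tag{3}$$
These define a pattern, and only countably many patterns arise in this way. At each chosen point $x$, the system (3) has rank at least $b(x)$.

If the forms $\lambda_1,\dots,\lambda_N$ are independent, the cost is therefore at least $N$.

Otherwise, take a nontrivial relation $\sum c_e\lambda_e=0$, and let $x,y$ be the endpoints of an edge with $c_e\neq0$. The coefficient of $z_x$ gives a nontrivial relation among the weights of the edges at $x$. By general position, there are more than $m$ such edges, and their weights span $R^m$. The same holds at $y$. Consequently (2) has rank at least $m$, while (3) has rank $mb(x)$ at $x$ and $mb(y)$ at $y$. The cost is at least
$$m+(m-1)\big(b(x)+b(y)\big)\ge\beta.$$
Now apply Lemma 2.2. □

Systems of the form (2) also occur in rigidity theory [16], where the relation used above plays the role of a stress.

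**Corollary 2.1**

(i) *For all $F$ in a dense $G_\delta$ subset of $\mathcal F_k$, we have $\dim P_*(F)\le k-\beta$.*

(ii) *Let $k<\beta$, and prescribe $k+1$ positive weights in general position. For all $F$ in a dense $G_\delta$ subset of $\mathcal F_k$ and every $p$, one of these weights has a unique additive weight solution, and this solution is essential.*

*Proof* Lemma 2.1 gives $P_*(F)\subset P_T(F)$. Apply Theorem 2.1 with $N=\beta$ and with $N=k+1$. □

We turn to $P_j(F)$. Here uniqueness of preimages is too strong a requirement. Two arcs of a planar efficient frontier can meet transversally, and the resulting double value persists under smooth perturbations although both preimages are essential. We need a first-order consequence of (1).

**Definition 2.4** Let $f$ be smooth, let $y\in S(f)$, and let $A$ be the derivative of $f$ at $y$. Write $K=K_{b(y)}$ and $L=L_{b(y)}$. The *multiplier cone* at $y$ is
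$$W=\{w\in R^m_+: w\cdot Au\ge0\ \text{ for all }u\in K\}.$$
We call $y$ *singular* if $Au\le0$ for some $u\in K\setminus\{0\}$, and *regular* otherwise.

Every $w\in W$ is orthogonal to $AL$.

**Example 2.1** Let $n=1$. Suppose that, in coordinates centered at two interior points $x$ and $y$, the mapping $f$ equals
$$(4\xi^2,-\xi,\dots,-\xi)\quad\text{and}\quad(\eta^2,-\eta,\dots,-\eta),$$
respectively, and that $f_1>0$ elsewhere. Both points are efficient and singular. Taking $\eta=2|\xi|$ in (1) shows that $x$ is inessential.

**Lemma 2.3** *In the setting of Definition 2.4, let $v\in R^m$. Suppose that, along a sequence $t\downarrow0$, there are points $y_t\to y$ in $X$ with*
$$f(y_t)\le f(y)+tv+o(t).$$

(i) *There is $w\in W\setminus\{0\}$ with $w\cdot v\ge0$. In particular, $W\ne\{0\}$ at every efficient point.*

(ii) *If $y$ is regular, then $w\cdot v\ge0$ for all $w\in W$.*

*Moreover, at every regular point, $A$ is injective on $L$ and $W$ spans $(AL)^\perp$.*

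*Proof* We work in the chart at $y$.

(i) If $v+Au<0$ for some $u\in K$, then for small $t$ the point $y_t+tu$ is feasible and
$$f(y_t+tu)=f(y_t)+tAu+o(t)<f(y).$$
This contradicts efficiency. Hence the convex set $v+AK$ misses the open negative orthant. Separation gives $w\in R^m_+\setminus\{0\}$ with $w\cdot(v+Au)\ge0$ for all $u\in K$. Thus $w\in W$ and $w\cdot v\ge0$. For the second statement, take $v=0$ and $y_t=y$.

(ii) Regularity gives $c>0$ with $\max_i(Au)_i\ge c|u|$ on $K$. Since $y_t-y\in K$, we get $c|y_t-y|\le O(t)+o(|y_t-y|)$. Hence $(y_t-y)/t$ has a cluster point $u\in K$. Then $Au\le v$, so $w\cdot v\ge w\cdot Au\ge0$ for $w\in W$.

Finally, let $y$ be regular. Injectivity on $L$ is immediate. The cone $W$ is dual to the polyhedral cone $C=AK+R^m_+$, so it spans $(C\cap-C)^\perp$. Suppose that $Au+r=-(Au'+r')$ with $u,u'\in K$ and $r,r'\ge0$. Then $A(u+u')\le0$, so $u+u'=0$ and $r=r'=0$. Therefore $C\cap-C=AL$. □

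**Lemma 2.4** (Rado [17]) *Let $H_1,\dots,H_l$ be finite subsets of a vector space. One can choose $h_j\in H_j$ so that $h_1,\dots,h_l$ are linearly independent if and only if $\dim\operatorname{span}\bigcup_{j\in I}H_j\ge|I|$ for every $I\subset\{1,\dots,l\}$.*

**Lemma 2.5** *Let $f$ be smooth, and let $x\in S(f)$ be inessential, with finite fiber $f^{-1}(f(x))=\{x,y_1,\dots,y_l\}$. Put $a=b(x)$, and let $B:R^a\to R^m$ be the restriction to $L_a$ of the derivative at $x$. Let $b_j$, $A_j$ and $W_j$ be the face dimension, derivative and multiplier cone at $y_j$.*

(i) *There are $\omega_j\in W_j$, not all zero, such that*
$$B^{\mathsf T}(\omega_1+\dots+\omega_l)=0. \tag{4}$$

(ii) *Suppose that every such tuple vanishes at all singular $y_j$. Then there is a nonempty set $I$ of indices of regular points such that*
$$\dim\{\xi\in R^a:B\xi\in A_jL_{b_j}\text{ for all }j\in I\}\ge a-|I|+1. \tag{5}$$

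*Proof* For each regular $y_j$, fix any $w_j\in W_j\setminus\{0\}$ and put $\Gamma_j=\{w_j\}$. For each singular $y_j$, put $\Gamma_j=\{w\in W_j:w\cdot\mathbf 1=1\}$. These sets are nonempty, compact and convex.

Let $U$ satisfy (1), and let $\xi\in R^a$. For small $t>0$, there is $y_t\in X\setminus U$ with
$$f(y_t)\le f(x+t\xi)=f(x)+tB\xi+o(t).$$
Along a sequence, $y_t$ converges to a point of $X\setminus U$. Since $x$ is efficient, this point is one of the $y_j$. Lemma 2.3 gives $w\in\Gamma_j$ with $(B^{\mathsf T}w)\cdot\xi\ge0$.

As $\xi$ is arbitrary, the compact convex hull of $\bigcup_jB^{\mathsf T}\Gamma_j$ cannot be strictly separated from the origin. It therefore contains the origin. This proves (i), with $\omega_j$ a nonnegative multiple of $w_j$ at each regular point.

Under the hypothesis of (ii), it follows that the vectors $B^{\mathsf T}w_j$, indexed by the regular points, are linearly dependent for every choice of the $w_j$. By Lemma 2.3, the cone $W_j$ of a regular point contains a basis of $(A_jL_{b_j})^\perp$. Apply Lemma 2.4 to the images of these bases under $B^{\mathsf T}$. We obtain a nonempty $I$ with
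$$\dim\sum_{j\in I}B^{\mathsf T}\big((A_jL_{b_j})^\perp\big)\le|I|-1.$$
The orthogonal complement of this sum is the subspace in (5). □

**Lemma 2.6** *Put $d=m-n$. There is a countable collection of patterns such that, whenever $z$ is an unstable value of a smooth $f$, one of them is exhibited at points of $f^{-1}(z)$ and has the following cost:*

(i) *at least $1$, if $d\le1$;*

(ii) *at least $d$, if $d\ge2$;*

(iii) *at least $d+1$, if $d\ge2$ and $f^{-1}(z)$ contains no vertex.*

*Proof* Each pattern below is determined by its charts and by finitely many integers and index sets, so the collection is countable. We use Remark 2.1(ii) throughout.

(I) *Large fibers.* Take any $l$ efficient points with a common value. Equality of the values gives $(l-1)m$ equations. Each point $y$ has a nonzero multiplier, which depends on $m-1$ variables up to scale and imposes $b(y)$ equations on the derivative. The resulting pattern has cost at least
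$$(l-1)m-l(m-1)=l-m. \tag{6}$$
If $f^{-1}(z)$ has at least $2m$ points, we take $l=2m$. This suffices, since $m\ge\max\{1,d+1\}$. We may therefore assume that the fiber has fewer than $2m$ points, and use the notation of Lemma 2.5.

(II) *The basic count.* Take a tuple satisfying Lemma 2.5(i), and discard the points with $\omega_j=0$. Renumber the others as $y_1,\dots,y_l$. The sum $\sum\omega_j$ is nonzero, because the $\omega_j$ are nonnegative.

For fixed $\omega$, equality of the values, equation (4), and the conditions $\omega_j\perp A_jL_{b_j}$ give
$$lm+a+\sum_j b_j$$
independent linear equations. Up to a common factor, $\omega$ depends on $lm-1$ variables. The cost is thus at least $1$, which proves (i). From now on, let $d\ge2$.

(III) *A singular point has a nonzero multiplier.* Suppose that the tuple in (II) can be chosen so that one of the retained points, say $y_1$, is singular. Take $u\in K_{b_1}\setminus\{0\}$ with $A_1u\le0$. Then $0\le\omega_1\cdot A_1u\le0$. Put
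$$J=\operatorname{supp}\omega_1,\qquad H=\{1,\dots,b_1\}\cup\operatorname{supp}u.$$
The first $b_1$ entries of $A_1^{\mathsf T}\omega_1$ vanish, and the others are nonnegative. Hence $\omega_1\cdot A_1u=0$ implies
$$(A_1u)_i=0\quad(i\in J),\qquad (A_1^{\mathsf T}\omega_1)_h=0\quad(h\in H).$$

For fixed $\omega$ and $u$, the $J\times H$ submatrix of $A_1$ thus has prescribed nonzero left and right null vectors. This gives $|J|+|H|-1$ independent equations, which replace the $b_1$ equations on $A_1$ in (II). Up to their two scale factors, $\omega$ and $u$ depend on $(l-1)m+|J|+|H|-2$ variables. The cost is at least
$$lm+(|J|+|H|-1)-b_1-\big((l-1)m+|J|+|H|-2\big)=m-b_1+1\ge d+1.$$

(IV) *The remaining case.* Now Lemma 2.5(ii) applies. Keep $x$ and the regular points $y_j$, $j\in I$. Put
$$i=|I|,\qquad D=\sum_{j\in I}(m-b_j)\ge id.$$
Equality of the values alone has cost $D-a$. If $i\ge a+1$, this is at least $(a+1)d-a$.

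Suppose that $i\le a$, and put $r=a-i+1$. By (5), there is an $r$-dimensional subspace $V\subset R^a$ with $BV\subset A_jL_{b_j}$ for all $j\in I$. Such subspaces $V$ range over a Grassmannian of dimension $r(i-1)$. Let $\rho=\dim\ker(B|_V)$.

For fixed $V$, the condition $\operatorname{rank}(B|_V)=r-\rho$ has codimension $\rho(m-r+\rho)$. Now fix $B$ as well. Among injective maps $L_{b_j}\to R^m$, those whose image contains $BV$ have codimension $(r-\rho)(m-b_j)$. The cost is therefore at least
$$\begin{aligned}
&D-a+\rho(m-r+\rho)+(r-\rho)D-r(i-1)\\
&\qquad=D-a+\rho(m-a+\rho)+(r-\rho)(D-i+1)\\
&\qquad\ge id-a+rd=(a+1)d-a.
\end{aligned}$$
Here we used $m-a+\rho\ge d$ and $D-i+1\ge d$.

In both subcases, the cost is at least $d+a(d-1)$. This is at least $d$, and it is at least $d+1$ unless $a=0$, that is, unless $x$ is a vertex. □

**Theorem 2.2** *There is a dense $G_\delta$ subset $Q$ of $\mathcal F_k$ such that*
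$$\dim P_j(F)\le k-\alpha_j,\qquad\forall F\in Q,\ \forall j\ge1.$$

*Proof* The fibers over $j$ distinct unstable values are disjoint, and at most $\min\{j,\kappa\}$ of them contain a vertex. The product of the corresponding patterns from Lemma 2.6 therefore has cost at least $\alpha_j$. Apply Lemma 2.2 to all finite products of these patterns. □

**Corollary 2.2** *For all $F$ in a dense $G_\delta$ subset of $\mathcal F_k$ and every $p$, the problem $F_p$ has at most $k$ unstable values and at most $k(m+k)$ inessential efficient solutions.*

*Proof* Since $\alpha_{k+1}\ge k+1$, the set $P_{k+1}(F)$ is generically empty. By (6) with $l=m+k+1$ and Lemma 2.2, generically no efficient value has more than $m+k$ preimages. □

## 3 Sharpness of the Bounds

All families in this section are assembled from local models in the same way. Choose finitely many distinct points of $X$, with coordinates centered at them, and prescribe a smooth model near each point. Take $\delta>0$ so small that the closed coordinate $2\delta$-neighborhoods are disjoint. On each of them, put
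$$F_p=\chi\cdot(\text{model})+(1-\chi)C\mathbf 1,$$
where $0\le\chi\le1$ is a smooth cutoff supported in that neighborhood and equal to $1$ on the closed $\delta$-neighborhood. Put $F_p=C\mathbf 1$ on the rest of $X$, and extend smoothly to $R^\nu$.

The constant $C$ is chosen larger than all components of the models at $p=0$ on these neighborhoods. Thus $F_0$ is bounded below by the model on each of them.

The models depend only on $p'\in R^c$, where $p=(p',p'')\in R^c\times R^{k-c}$.

**Lemma 3.1** *Let $F$ be as above. Consider a square system of smooth equations whose unknowns are $p'$, the coordinates of finitely many points, and possibly auxiliary variables. Assume that $F$ enters only through the values and first derivatives of $F_p$ at those points, and that the system has a solution with $p'=0$ and invertible Jacobian.*

*Then, for all $G$ near $F$ in $\mathcal F_k$ and all $|p''|\le1$, the system for $G$ has a solution. As $G\to F$, this solution tends to the given one and $G_p\to F_0$ in $C^2$, uniformly in $p''$. Any set containing all the resulting parameters $p$ has dimension at least $k-c$.*

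*Proof* Near the given solution, the system for $G$ converges in $C^1$ to the system for $F$, uniformly in $p''$. The inverse function theorem gives the solutions and their convergence. The resulting parameters project onto the unit ball of $R^{k-c}$. □

**Theorem 3.1** *If $k\ge\alpha_j$, then $\dim P_j(G)\ge k-\alpha_j$ for all $G$ in a nonempty open subset of $\mathcal F_k$.*

*Proof* Choose $j$ pairwise incomparable vectors in $R^m$. To each such vector $z$ we assign a *block*: two points $x,y$, models near them, and a separate group of parameters. At $p=0$, these models take a value $\le z$ only at their centers, where they equal $z$. For small $\delta$, incomparability then gives
$$\{x'\in X:F_0(x')\le z\}=\{x,y\}.$$
By compactness, if $g$ is near $F_0$ and $z'$ is near $z$, then
$$\{x'\in X:g(x')\le z'\}\ \text{ lies in the }\delta\text{-neighborhoods of }x\text{ and }y. \tag{7}$$
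We use two kinds of blocks.

(I) *Interior blocks.* Let $b(x)=b(y)=n$, with coordinates $\xi$ and $\eta$. Put $r=m$ if $m\le n+1$, and $r=n$ if $m\ge n+2$. Define
$$h^\gamma(\xi)=\Big(\xi_1,\dots,\xi_{r-1},\ \gamma|\xi|^2-\sum_{i<r}\xi_i,\ \underbrace{-\xi_n,\dots,-\xi_n}_{m-r}\Big).$$
The models near $x$ and $y$ are
$$z+h^{256}(\xi)+(0,q)\quad\text{and}\quad z+h^1(\eta),$$
with parameter $q\in R^{m-r+1}$.

Let $w(\theta)=(\theta_1,\dots,\theta_{r-1},1,0,\dots,0)$, so that $w(\mathbf 1)\cdot h^\gamma(\xi)=\gamma|\xi|^2$. Writing $F_p^x$ and $F_p^y$ for $F_p$ in the two charts, consider
$$\nabla\big(w(\theta)\cdot F^x_p\big)(\xi)=0,\qquad \nabla\big(w(\theta)\cdot F^y_p\big)(\eta)=0,\qquad F^x_p(\xi)=F^y_p(\eta). \tag{8}$$
This is a square system in $(\xi,\eta,\theta,q)$, solved by $(0,0,\mathbf 1,0)$. Its linearization is
$$512\dot\xi+(\dot\theta,0)=0,\qquad 2\dot\eta+(\dot\theta,0)=0,\qquad Dh^1(0)(\dot\xi-\dot\eta)+(0,\dot q)=0.$$
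The first $r-1$ components of the last equation give $\dot\xi_i=\dot\eta_i$ for $i<r$. Hence $\dot\theta=0$, then $\dot\xi=\dot\eta=0$, and finally $\dot q=0$. So the Jacobian is invertible.

Let $g$ be $C^2$-close to $F_0$. Suppose that (8) holds for $g$ at points $x',y'$ near $x,y$, with $w=w(\theta)$ and $\theta$ near $\mathbf 1$. Let $z'=g(x')=g(y')$, and let $g^x,g^y$ denote $g-z'$ in coordinates translated to $x',y'$. The Hessians of $w\cdot g^x$ and $w\cdot g^y$ are close to $512$ and $2$ times the identity. On the two $\delta$-neighborhoods, we therefore have
$$w\cdot g^x(\xi)\ge128|\xi|^2,\qquad \tfrac12|\eta|^2\le w\cdot g^y(\eta)\le2|\eta|^2. \tag{9}$$
Since $w\ge0$, (7) and (9) show that $x'$ is efficient.

To verify (1), consider
$$\Theta(\eta)=\big(g^y_1(\eta),\dots,g^y_{r-1}(\eta),\eta_r,\dots,\eta_n\big).$$
Its derivative at $0$ is close to the identity, so it has a local inverse with $|\Theta^{-1}(\zeta)|\le2|\zeta|$. For small $\xi$, put
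$$\eta=\Theta^{-1}\big(g^x_1(\xi),\dots,g^x_{r-1}(\xi),\tau\big),$$
where $\tau=0\in R^{n-r+1}$ if $m\le n+1$, and $\tau=3|\xi|$ if $m\ge n+2$. The first $r-1$ arguments form a vector of norm at most $2|\xi|$, so $|\eta|\le8|\xi|$.

By construction, $g^y_i(\eta)=g^x_i(\xi)$ for $i<r$. By (9), $w\cdot g^y(\eta)\le w\cdot g^x(\xi)$, and hence $g^y_r(\eta)\le g^x_r(\xi)$. Indices $i>r$ occur only when $m\ge n+2$. For these, the derivatives of $g_i^x$ and $g_i^y$ are close to $(0,\dots,0,-1)$, so
$$g^y_i(\eta)\le-\eta_n+\tfrac18|\eta|\le-2|\xi|\le g^x_i(\xi).$$
Thus $g^y(\eta)\le g^x(\xi)$. By Lemma 2.1, $x'$ is inessential.

(II) *Vertex blocks.* Let $m\ge n+2$. Take a vertex $x$, with coordinates $\xi\in R^n_+$, and a point $y$ with $b(y)=n$. The models are
$$z+\Big(\sum_i\xi_i\Big)\mathbf 1+(0,q)\quad\text{and}\quad z+A\eta,$$
where $q\in R^{m-n}$ and
$$A\eta=\Big(\eta_1,\dots,\eta_n,-\sum_i\eta_i,0,\dots,0\Big).$$
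The system $F_p(x)=F^y_p(\eta)$ is linear and invertible in $(\eta,q)$. Also, $\max_i(A\eta)_i\ge c_0|\eta|$ for some $c_0>0$.

Let $g$ be $C^1$-close to $F_0$, with $g(x)=g(y')=z'$ for some $y'$ near $y$. Let $g^x,g^y$ denote $g-z'$ in coordinates centered at $x,y'$. On the two $\delta$-neighborhoods,
$$g^x(\xi)\ge\tfrac12\Big(\sum_i\xi_i\Big)\mathbf 1,\qquad \max_i g_i^y(\eta)\ge\tfrac12c_0|\eta|.$$
By (7), $x$ is efficient. Every point near $x$ has value at least $g(y')$, so $x$ is inessential.

(III) If $m\le n+1$, use $j$ interior blocks. Otherwise, use $\min\{j,\kappa\}$ vertex blocks and let the remaining blocks be interior. The total number of parameters is $\alpha_j$. The combined system has an invertible block diagonal Jacobian.

For $G$ near $F$, each solution supplied by Lemma 3.1 gives an unstable value near each of the $j$ chosen vectors. The corresponding parameter lies in $P_j(G)$, and the theorem follows. □

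**Theorem 3.2**

(i) *If $k\ge\beta$, then $\dim P_*(G)\ge k-\beta$ for all $G$ in a nonempty open subset of $\mathcal F_k$.*

(ii) *Let $w^1,\dots,w^N>0$ be in general position. If $k\ge\min\{N,\beta\}$, then $\dim P_T(G)\ge k-\min\{N,\beta\}$ for all $G$ in a nonempty open subset of $\mathcal F_k$.*

*Proof* (i) Choose distinct $x,y$ with $b(x)+b(y)=\sigma$. At each of them, use coordinates $(s,t)\in R^b\times R^{n-b}_+$. The $i$th components of the two models are
$$|s-u_i|^2+\sum_h t_h+q_i\quad\text{and}\quad |s-v_i|^2+\sum_h t_h,$$
where $u_1=0$ and $v_1=0$. The parameters are $u_2,\dots,u_m\in R^{b(x)}$, $v_2,\dots,v_m\in R^{b(y)}$ and $q\in R^m$. Their total dimension is $\beta$.

We seek points $(s,0)$ and $(s',0)$ in the two charts at which the values agree and all $s$-derivatives of all objectives vanish. These are $m+m\sigma$ equations in $\sigma+\beta=m+m\sigma$ unknowns. The linearization at the origin is equivalent to
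$$\dot s=\dot u_i,\qquad \dot s'=\dot v_i\quad(i=1,\dots,m),\qquad \dot q=0.$$
Since $\dot u_1=0$ and $\dot v_1=0$, it has only the zero solution. Lemma 3.1 applies.

Let $g=G_p$ and $x',y'$ be the resulting objective and points. On both $\delta$-neighborhoods, each $g_i$ is strictly increasing in each $t_h$ and strictly convex on $\{t=0\}$. Its unique minimizers in these neighborhoods are therefore $x'$ and $y'$, with a common value near $0$. Elsewhere, $g_i$ is bounded below by a fixed positive constant.

Hence $x'$ and $y'$ are exactly the global minimizers of every $g_i$, and $S(g)=\{x',y'\}$. Condition (1) holds for $U=X\setminus\{y'\}$ and for $U=X\setminus\{x'\}$. Neither solution is essential, so $p\in P_*(G)$.

(ii) If $N\ge\beta$, use (i) and the inclusion $P_*(G)\subset P_T(G)$.

If $N<\beta$, put $z_e=-w^e/|w^e|$. No two weights are proportional, so $w^e\cdot z_e<w^e\cdot z_{e'}$ for $e'\ne e$. Take $2N$ distinct points $x_e,y_e$ of face dimension $n$, with models
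$$z_e+(|\xi|^2+p_e)\mathbf 1\quad\text{and}\quad z_e+|\eta|^2\mathbf 1.$$
Then $w^e\cdot F_0$ has exactly two global minimizers, $x_e$ and $y_e$, and both are nondegenerate.

For each $e$, require $w^e\cdot F_p$ to have critical points near $x_e$ and $y_e$ with equal values. In the linearized system, the gradient equations fix the points, and the value equations then give $\dot p_e=0$. Thus Lemma 3.1 applies with $c=N$. For $G$ near $F$, local strict convexity and compactness show that both critical points are global minimizers of $w^e\cdot G_p$. Hence $p\in P_T(G)$. □

Combining the upper and lower bounds answers the questions of Sect. 1.

**Theorem 3.3** *Let $m\ge2$, and let $X$ be a compact manifold with corners of dimension $n\ge1$. Each of the following properties holds on a dense $G_\delta$ subset of $\mathcal F_k$ if the stated inequality is satisfied, and fails on a nonempty open subset otherwise.*

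(i) *For every $p$, all efficient solutions of $F_p$ are essential: $k<\alpha_1$.*

(ii) *For every $p$, at least one efficient solution of $F_p$ is essential: $k<\beta$.*

(iii) *For every $p$, at least one of $N$ prescribed positive weights in general position has a unique additive weight solution: $k<\min\{N,\beta\}$.*

*Proof* The properties state that $P_1(F)$, $P_*(F)$ and $P_T(F)$, respectively, are empty. Apply Theorems 2.1 and 2.2, Corollary 2.1, and Theorems 3.1 and 3.2. □

**Example 3.1** For four objectives on a two-dimensional feasible set, the least numbers of parameters that can force instability are as follows.

| Feasible set | Some solution inessential ($\alpha_1$) | All solutions inessential ($\beta$) |
|---|---|---|
| Square | 2 | 4 |
| Disk | 3 | 10 |
| Sphere | 3 | 16 |

**Remark 3.1** If $X$ has no vertex, then $\alpha_1$ never equals $2$. It jumps from $1$ to $3$ as $m$ passes from $n+1$ to $n+2$.

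## 4 Conclusions

For smooth problems with at least two objectives on a fixed compact manifold with corners, we have found how far the generic stability of efficient solutions extends to families. Lower semicontinuity of $S$ holds throughout a generic family exactly when there are fewer than $\alpha_1$ parameters. Almost lower semicontinuity holds throughout exactly when there are fewer than $\beta=m+(m-1)\sigma$. With any finite number of parameters, each member of a generic family has only finitely many inessential efficient solutions.

For an individual problem, uniqueness of an additive weight solution is only a sufficient test for essentiality [3]. For generic families, this test reaches the exact existence threshold. Whenever $k<\beta$, a list of $k+1$ positive weights in general position, fixed in advance, supplies an essential efficient solution at every parameter.
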